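\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\VV}{\mathbb{V}\mathrm{ar}}
\newcommand{\Sd}{\mathcal{S}_d}
\newcommand{\Int}{\mathrm{Int}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\ZZ}{\mathcal{Z}_{\mathcal{J}}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\oo}{\mathrm{o}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\allowdisplaybreaks

\title{Sharp variance bounds for proper linear density estimators\\ with the bias of Bernstein estimators on the simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}

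\begin{document}
\maketitle

\begin{abstract}
We ask how much the variance of the Bernstein density estimator of order $m$ on the $d$-dimensional simplex can be lowered by a linear estimator that is non-negative and integrates to one. The target density is continuous and positive. Suppose that the competitor has the same expectation as the normalized Bernstein estimator at the affine densities. We prove that the asymptotic ratio of the two variances has geometric mean at least $\kappa_d=\Gamma(2+d/2)\{4/(d+4)\}^{1+d/2}$ over the simplex. The bound is attained, and only by kernels that are asymptotically of Epanechnikov shape with the multinomial covariance. We then consider competitors with the first-order Bernstein bias at quadratic densities, at distance $t$ from a coordinate face, where $1/m\ll t\ll 1$. Near a facet, $\kappa_d$ is a sharp lower bound almost everywhere. Near a face of codimension at least two, it can be beaten at all rescaled points simultaneously, but only by a bounded factor.
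\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\Sd:=\{x\in[0,1]^d:\|x\|_1\le 1\}$, let $\Int(\Sd)$ be its interior, and write $x_{d+1}:=1-\|x\|_1$. For $k\in\N_0^d$ with $k_{d+1}:=m-\|k\|_1\ge0$, put
\[
P_{k,m}(x):=m!\prod_{i=1}^{d+1}\frac{x_i^{k_i}}{k_i!}.
\]
Given independent observations $X_1,\dots,X_n$ with density $f$ on $\Sd$, the Bernstein density estimator of order $m$ is
\[
\widetilde f_{n,m}(x):=\frac{m^d}{n}\sum_{i=1}^n P_{\lceil mX_i\rceil-1,\,m-1}(x),\qquad x\in\Sd,
\]
where the ceiling and the subtraction act on each coordinate.

We call a measurable function $K:\Sd\times\Sd\to[0,\infty)$ a \emph{proper kernel} if $\int_{\Sd}K(x,y)\rd x=1$ for almost every $y$. It defines an estimator and an operator,
\[
\widehat f_{n,K}(x):=\frac1n\sum_{i=1}^nK(x,X_i),\qquad T_Kg(x):=\int_{\Sd}K(x,y)g(y)\rd y,
\]
with $\EE[\widehat f_{n,K}]=T_Kf$. These are the linear estimators whose realizations are probability densities. No smoothness, symmetry or scaling form is imposed on $K$. The kernel
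\begin{equation}\label{eq:B}
B_m(x,y):=\frac{(m+d-1)!}{(m-1)!}\,P_{\lceil my\rceil-1,\,m-1}(x),\qquad y\in\Int(\Sd),
\end{equation}
is a Dirichlet density in $x$, so it is proper. We have $\widetilde f_{n,m}=\gamma_m\widehat f_{n,B_m}$ with $\gamma_m:=m^d(m-1)!/(m+d-1)!=1+\OO(m^{-1})$, and we call $\widehat f_{n,B_m}$ the normalized Bernstein estimator.

For smooth $f$ and an interior point $x$, \citet{O21} showed that
\begin{equation}\label{eq:interior}
\VV(\widetilde f_{n,m}(x))=n^{-1}m^{d/2}\{\psi(x)f(x)+\oo(1)\},\qquad \psi(x):=\Big[(4\pi)^d\prod_{i=1}^{d+1}x_i\Big]^{-1/2}.
\end{equation}
Now let $x_i=\lambda_i/m$ for $i$ in a set $\JJ\subseteq\{1,\dots,d\}$ of size $j$, and let the other coordinates form a fixed point $x'\in\Int(\mathcal S_{d-j})$. Theorem~2 of \citet{O22} states that
\begin{equation}\label{eq:layer}
\VV(\widetilde f_{n,m}(x))=n^{-1}m^{(d+j)/2}\{v_{\JJ}+\oo(1)\},\qquad
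v_{\JJ}:=f(0,x')\,\psi(x')\prod_{i\in\JJ}e^{-2\lambda_i}I_0(2\lambda_i).
\end{equation}
Here $I_0$ is the modified Bessel function, and $\psi(x')$ is computed in dimension $d-j$ (it equals $1$ if $j=d$). We study how far \eqref{eq:interior} and \eqref{eq:layer} can be improved by another proper kernel without changing the bias.

\section{Review of the literature and motivation}\label{sec:review}

Bernstein density estimation goes back to \citet{V75} on the interval and to \citet{T94} on the triangle. The Bessel factor in \eqref{eq:layer} was found for $d=1$ by \citet{L12}. The function $\psi$ also governs the variance of Dirichlet kernel estimators \citep{OT22}. \citet{O22} interprets these formulas as a trade-off: variable smoothing keeps the bias small near the boundary and pays for it in variance.

The lower bounds that we know for this trade-off concern particular families. \citet{BGKO23} used the blow-up of $\psi$ to prove that Dirichlet kernel estimators are not minimax in $L^p$ for $p\ge4$, and \citet{O26} studies the analogous questions for gamma kernels. Minimax theory on bounded domains \citep{BEK19,BK26} ranges over all estimators, so it does not measure the cost of being linear and proper. The bounds of \citet{DP84} are for non-negative convolution kernels on the line. To our knowledge, it has not been determined whether $\psi$ is an accident of multinomial and Dirichlet weights or is forced on every competitor.

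One ingredient of the answer is classical. Among densities with a given covariance matrix, a truncated paraboloid has the smallest $L^2$ norm; see \citet{E69} and, for several variables, \citet{S86}. The constant $\kappa_d$ below is the familiar ratio between its squared norm and that of the Gaussian density, and our Lemma~\ref{lem:epa} is a sequential form of that argument. However, the argument needs the covariance to be given, and in our problem it is not. The bias at affine densities prescribes only the mass and the mean of $K(x,\cdot)$. Near a face, even the first-order bias at quadratic densities says only that the variance in the normal directions is $\oo(m^{-1})$. What we add is a sharp bound on the covariance, obtained from the requirement that the estimator integrates to one.

The bound rests on the fact that the inverse of the multinomial covariance matrix is the Hessian of $\sum_ix_i\log x_i$. The idea of testing a matrix field against such a Hessian comes from the variational treatment of toric K\"ahler metrics by \citet{D02} and from the construction of Stein kernels by \citet{F19}. The link between that geometry and Bernstein polynomials is developed by \citet{Z09}. We use no result from these three papers. The example in Theorem~\ref{thm:corner} borrows the Airy stress function from plane elasticity.

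\section{Contribution, outline and notation}

\subsection{Contribution}

Let
\[
\kappa_d:=\Gamma\Big(2+\frac d2\Big)\Big(\frac4{d+4}\Big)^{1+d/2},\qquad\text{so that}\quad \kappa_1\approx0.951,\quad\kappa_2=\frac89,\quad\kappa_3\approx0.820.
\]
Our first result is a finite-sample inequality, valid for every proper kernel, between its squared $L^2$ norms and one linear functional of its bias at $d+1$ affine densities. The constant in this inequality is $\kappa_d$, and it is sharp.

Next, take a continuous positive target and proper kernels with the same bias as $B_m$ at affine densities. We show that the constant in \eqref{eq:interior} cannot be multiplied by less than $\kappa_d$ in geometric mean, and that equality forces the multinomial covariance. On the triangle, for example, at most one ninth of the variance can be saved in this sense. We construct proper kernels that come arbitrarily close to the factor $\kappa_d$ outside a boundary layer of width $\OO(m^{-1})$, with an arbitrarily small loss inside it.

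Finally, we consider proper kernels with the first-order Bernstein bias at quadratic densities, at distances $1/m\ll t\ll1$ from a coordinate face. The answer depends on the codimension. Near a facet, $\kappa_d$ is a lower bound at almost every rescaled point. In higher codimension, correlating two normal directions does strictly better at every rescaled point, although the order of the variance cannot be improved everywhere. For a facet, it follows that the best factor by which \eqref{eq:layer} can be multiplied for all large $\lambda$ is exactly $\kappa_d$.

We do not determine the best factor for all $\lambda\ge0$ at once, nor the best factor in codimension two or more. All our lower bounds concern linear estimators.

\subsection{Outline}

Section~\ref{sec:global} contains the results on the whole simplex, and Section~\ref{sec:boundary} those near a face. They are proved in Sections~\ref{sec:proofs.global} and~\ref{sec:proofs.boundary}. Three auxiliary lemmas are proved in Appendix~\ref{sec:tech}.

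\subsection{Notation}

Except in Corollary~\ref{cor:mise}, the target $f$ is continuous and positive on $\Sd$. Limits are taken as $m\to\infty$. We write $|\cdot|$ for the Euclidean norm, $\mu$ for the uniform probability measure on $\Sd$, and $x_{\min}:=\min_{i\le d+1}x_i$. Kernels are extended by $0$ for $y\notin\Sd$, and $0\cdot\infty=0$. For $x\in\Int(\Sd)$, let
\[
\Sigma_x:=\mathrm{diag}(x_1,\dots,x_d)-xx^\top,\qquad \KL(y,x):=\sum_{i=1}^{d+1}y_i\log\frac{y_i}{x_i},
\]
with $\KL(y,x):=\infty$ for $y\notin\Sd$. Recall that
\[
\det\Sigma_x=\prod_{i=1}^{d+1}x_i,\qquad (y-x)^\top\Sigma_x^{-1}(y-x)=\sum_{i=1}^{d+1}\frac{(y_i-x_i)^2}{x_i}.
\]
The standard Gaussian density on $\R^d$ is $\phi$. The Epanechnikov density is
\[
E(u):=\tfrac14R_d\,(d+4-|u|^2)_+,\qquad R_d:=(4\pi)^{-d/2}\kappa_d.
\]
Integration in polar coordinates shows that $E$ has mass one and identity covariance, that $\int E^2=R_d$, and that $\int|u|^4E=d(d+2)(d+4)/(d+6)$.

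For a sequence of kernels $(K_m)$ and $x\in\Int(\Sd)$, define the rescaled kernel and the relative variance by
\begin{equation}\label{eq:rescale}
K_m^x(u):=m^{-d/2}(\det\Sigma_x)^{1/2}K_m(x,y),\quad y=x+m^{-1/2}\Sigma_x^{1/2}u,\qquad
\rho_m(x):=\frac{n\VV(\widehat f_{n,K_m}(x))}{m^{d/2}\psi(x)f(x)}.
\end{equation}
The ratio $\rho_m$ does not depend on $n$. Since $\psi$ is bounded below, a change of variables gives
\begin{equation}\label{eq:rho}
\rho_m(x)=(4\pi)^{d/2}\int K_m^x(u)^2\,\frac{f(y)}{f(x)}\rd u+\OO\big(m^{-d/2}\{T_{K_m}1(x)\}^2\big),
\end{equation}
uniformly in $x$.

\section{Results on the whole simplex}\label{sec:global}

The affine densities on $\Sd$ are the mixtures of $f_i(x):=(d+1)!\,x_i$, $1\le i\le d+1$. We summarize the bias of a proper kernel at these densities by the number
\[
\BB(K):=\frac1{d+1}\sum_{i=1}^{d+1}\int_{\Sd}\{T_Kf_i(x)-f_i(x)\}\log\frac1{x_i}\rd x.
\]
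The first lemma shows that this number also measures the total amount of smoothing.

\begin{lemma}[Bias identity]\label{lem:identity}
For every proper kernel $K$,
\[
\BB(K)=\int_{\Sd}\int_{\Sd}K(x,y)\,\KL(y,x)\rd y\rd\mu(x)\in[0,\infty].
\]
\end{lemma}

A kernel that smooths little has a large $L^2$ norm. This leads to an inequality with no asymptotics and no regularity assumption.

\begin{theorem}[Bias--variance inequality on $\Sd$]\label{thm:finite}
Let $K$ be a proper kernel, and let $m>0$ be a real number such that $\BB(K)\le d/(2m)$. Then
\[
\int_{\Sd}\bigg\{\frac{\int_{\Sd}K(x,y)^2\rd y}{m^{d/2}\psi_m(x)}\bigg\}^{1/2}\rd\mu(x)\ge\sqrt{\kappa_d},
\qquad
\psi_m(x):=(4\pi)^{-d/2}\prod_{i=1}^{d+1}\bigg(\sqrt{x_i}+\sqrt{\frac{d+4}{8m}}\bigg)^{-1}.
\]
\end{theorem}

At the points considered in \eqref{eq:layer}, the weight $m^{d/2}\psi_m(x)$ has exactly the order $m^{(d+j)/2}$. Theorem~\ref{thm:finite} also implies that $d+1$ affine targets already impose on proper kernels the usual rate for twice differentiable densities.

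\begin{corollary}[Integrated risk at affine densities]\label{cor:mise}
There is a constant $c>0$, depending only on $d$, such that for every $n$ and every proper kernel $K$,
\[
\max_{i\le d+1}\EE_{f_i}\int_{\Sd}(\widehat f_{n,K}-f_i)^2\ge c\,n^{-4/(d+4)}.
\]
\end{corollary}

By contrast, the signed kernel of the orthogonal projection onto affine functions integrates to one and has risk $\OO(n^{-1})$ at these targets. We next identify the parameter $m$ of Theorem~\ref{thm:finite} with the Bernstein order.

\begin{lemma}[Bias of the normalized Bernstein estimator]\label{lem:bernstein}
We have $m\BB(B_m)\to d/2$. Moreover, for every $\delta>0$, the kernels $K_m=B_m$ satisfy, uniformly on $\{x\in\Sd:x_{d+1}\ge\delta\}$,
\begin{equation}\label{eq:moments}
\begin{aligned}
\int K_m(x,y)\rd y&=1+\OO(m^{-1}),\\
\int K_m(x,y)(y_i-x_i)\rd y&=m^{-1}(\tfrac12-x_i)+\oo(m^{-1}),\qquad 1\le i\le d,\\
\int K_m(x,y)(y-x)(y-x)^\top\rd y&=m^{-1}\Sigma_x+\oo(m^{-1}).
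\end{aligned}
\end{equation}
\end{lemma}

The main lower bound requires only that
\begin{equation}\label{eq:weak}
T_{K_m}1\to1\ \text{ almost everywhere}\qquad\text{and}\qquad\limsup_{m\to\infty}m\BB(K_m)\le d/2.
\end{equation}
By Lemma~\ref{lem:bernstein}, this holds whenever $T_{K_m}g=T_{B_m}g$ for all affine $g$.

\begin{theorem}[Optimality of the profile $\psi$]\label{thm:profile}
Let $(K_m)$ be proper kernels satisfying \eqref{eq:weak}, and let $\rho:=\limsup_m\rho_m$. Then
\begin{equation}\label{eq:profile}
\int_{\Sd}\Big(\frac{\kappa_d}{\rho}\Big)^{2/d}\rd\mu\le1,\qquad\text{and hence}\qquad\exp\int_{\Sd}\log\rho\rd\mu\ge\kappa_d.
\end{equation}
If the second inequality is an equality, then $\rho=\kappa_d$ almost everywhere, and
\[
\|K_m^x-E\|_1\to0,\qquad m\int K_m(x,y)(y-x)(y-x)^\top\rd y\to\Sigma_x,
\]
both in $L^1(\mu)$ as functions of $x$.
\end{theorem}

In the other direction, the factor $\kappa_d$ can be approached while keeping the kernel exactly proper and its bias at cubic densities exactly unchanged.

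\begin{theorem}[An improvement of the Bernstein estimator]\label{thm:attain}
For every $\eta>0$, there are a number $\Lambda\ge1$ and proper kernels $(K_m)$, not depending on $f$, with the following properties.
\begin{enumerate}
\item[(i)] $T_{K_m}g=T_{B_m}g$ for every polynomial $g$ of degree at most three, and $\|T_{K_m}g-T_{B_m}g\|_\infty=\oo(m^{-1})$ for every $g\in C^2(\Sd)$.
\item[(ii)] For large $m$, $\VV(\widehat f_{n,K_m}(x))\le(1+\eta)\VV(\widehat f_{n,B_m}(x))$ at every $x\in\Sd$.
\item[(iii)] If $mx_{\min}\ge2\Lambda$, then $\|K_m^x-E\|_\infty\le\eta$. For large $m$, $|\rho_m(x)-\kappa_d|\le\eta$ at all these points.
\end{enumerate}
\end{theorem}

\begin{corollary}[Sharpness of $\kappa_d$]\label{cor:sharp}
Let $\Lambda_m\to\infty$ with $\Lambda_m=\oo(m)$. There are proper kernels $(K_m)$ such that $T_{K_m}=T_{B_m}$ on polynomials of degree at most three and, uniformly on $\{mx_{\min}\ge\Lambda_m\}$,
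\[
\|K_m^x-E\|_\infty\to0\qquad\text{and}\qquad\rho_m(x)\to\kappa_d.
\]
The constant $\kappa_d$ cannot be increased in Theorem~\ref{thm:finite} or in Theorem~\ref{thm:profile}.
\end{corollary}

\section{Results near the boundary}\label{sec:boundary}

Theorem~\ref{thm:profile} says nothing about a shrinking neighborhood of a face. There we compare proper kernels that satisfy \eqref{eq:moments}. For quadratic targets, \eqref{eq:moments} is the first-order bias expansion in Lemma~1 of \citet{O22}, up to a normalizing factor $1+\OO(m^{-1})$.

\begin{remark}
Condition \eqref{eq:moments} stays away from the facet $\|x\|_1=1$ because, for $d\ge2$, the Bernstein estimator itself violates the expansion there. Each bin that it uses on this facet has only the fraction $1/d!$ of its volume in $\Sd$, so $\EE[\widetilde f_{n,m}(x)]=f(x)/d!$ when $f$ is uniform.
\end{remark}

Fix $\JJ=\{1,\dots,j\}$ with $1\le j\le d$; other choices follow by relabeling. Write $z=(z_{\JJ},z')$ for points of
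\[
\ZZ:=(0,\infty)^j\times\Int(\mathcal S_{d-j}),
\]
where the second factor is omitted if $j=d$. Fix a positive sequence with $t_m\to0$ and $mt_m\to\infty$, and put
\[
\rho_{\JJ}(z):=\limsup_{m\to\infty}\rho_m(t_mz_{\JJ},z'),\qquad z\in\ZZ.
\]
The Bernstein kernels have $\rho_{\JJ}\equiv1$, by \eqref{eq:rho} and Lemma~\ref{lem:llt}. The kernels of Corollary~\ref{cor:sharp} with $\Lambda_m=\sqrt{mt_m}$ have $\rho_{\JJ}\equiv\kappa_d$.

\begin{theorem}[Lower bound near a face]\label{thm:face}
Let $(K_m)$ be proper kernels satisfying \eqref{eq:moments}.
\begin{enumerate}
\item[(i)] If $j=1$, then $\rho_{\JJ}\ge\kappa_d$ almost everywhere on $\ZZ$.
\item[(ii)] For every $j$, we have $\operatorname{ess\,sup}\rho_{\JJ}\ge a_j\kappa_d$, where $a_j>0$ depends only on $j$, and $a_1=1$.
\end{enumerate}
\end{theorem}

The constant in part (i) is special to facets.

\begin{theorem}[A further gain in codimension at least two]\label{thm:corner}
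For $d\ge2$, there is a constant $\kappa_d'<\kappa_d$ with the following property. For every $j\ge2$ and every sequence $(t_m)$ as above, there are proper kernels $(K_m)$ that satisfy \eqref{eq:moments}, have $T_{K_m}g=T_{B_m}g$ for all affine $g$, and have $\rho_{\JJ}(z)\le\kappa_d'$ for all $z\in\ZZ$.
\end{theorem}

We now return to the regime of \eqref{eq:layer}. Call a number $c$ \emph{achievable for large $\lambda$} if there are $\lambda_0>0$ and proper kernels satisfying \eqref{eq:moments} such that
\[
\VV(\widehat f_{n,K_m}(\lambda/m,x'))\le\{c+\oo(1)\}\,n^{-1}m^{(d+j)/2}\,v_{\JJ},
\]
locally uniformly in $(\lambda,x')\in[\lambda_0,\infty)^j\times\Int(\mathcal S_{d-j})$.

\begin{corollary}[Best factor in the boundary layer]\label{cor:layer}
The infimum of the numbers achievable for large $\lambda$ lies in $[a_j\kappa_d,\kappa_d]$. For $j=1$, it equals $\kappa_d$.
\end{corollary}

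\begin{remark}
Non-negativity alone does not give Theorem~\ref{thm:face}. Choose $h_m$ with $\sqrt{t_m/m}\ll h_m\ll\min(t_m,m^{-1/2})$. For $x=(t_mz_{\JJ},z')$ with $z$ in a compact subset of $\ZZ$, replace $B_m(x,\cdot)$ by the uniform density on a parallelepiped. Give it the mean prescribed in \eqref{eq:moments}, width $h_m$ in each direction of $\JJ$, and covariance $m^{-1}\Sigma_{z'}$ in the others. Then \eqref{eq:moments} still holds, while $\rho_m(x)=\OO((\sqrt{t_m/m}/h_m)^j)\to0$. Thus it is the requirement of total mass one that forces the Bernstein order of the variance at these distances.
\end{remark}

\section{Proof of the results on the whole simplex}\label{sec:proofs.global}

\subsection{Proof of Lemma~\ref{lem:identity}}

The function $h(y):=\sum_iy_i\log y_i$ is bounded, so properness gives $\iint K(x,y)h(y)\rd y\rd x=\int h$. By Tonelli's theorem,
\[
\iint K(x,y)\sum_iy_i\log\frac1{x_i}\rd y\rd x=\frac1{(d+1)!}\sum_i\int T_Kf_i(x)\log\frac1{x_i}\rd x.
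\]
Add the two identities, write $h(x)=-\sum_if_i(x)\log(1/x_i)/(d+1)!$, and multiply by $d!$. \qed

\subsection{Proof of Theorem~\ref{thm:finite}}

Put $t:=(d+4)/(2m)$ and $W(x,y):=(d+4-2m\KL(y,x))_+$. Since $\int T_K1\rd\mu=1$, Lemma~\ref{lem:identity} gives
\begin{equation}\label{eq:four}
4\le d+4-2m\BB(K)\le\iint K(x,y)W(x,y)\rd y\rd\mu(x).
\end{equation}
Fix $x\in\Int(\Sd)$ and write $\delta_i:=y_i-x_i$ for $i\le d+1$. We use the elementary inequality $(1+r)\log(1+r)-r\ge r^2/(2+2r/3)$ for $r\ge-1$, known from the proof of Pinsker's inequality \citep[Lemma~2.5]{Ts09}. It yields
\[
2\KL(y,x)\ge\sum_{i=1}^{d+1}\frac{\delta_i^2}{x_i+\delta_i/3}.
\]
If $W(x,y)>0$, then $\delta_i^2\le2t(x_i+\delta_i/3)$ for each $i$. Hence $\delta_i\le\sqrt{2tx_i}+2t/3$, and
\[
x_i+\delta_i/3\le s_i:=(\sqrt{x_i}+\sqrt t/2)^2.
\]
Therefore $W(x,y)\le(d+4-m\sum_i\delta_i^2/s_i)_+$ for all $y$. As a quadratic form in $(\delta_1,\dots,\delta_d)$, the sum $\sum_i\delta_i^2/s_i$ has determinant $\sum_is_i/\prod_is_i\ge1/\prod_is_i$. Also, $\int(d+4-|u|^2)_+^2\rd u=16/R_d$. A linear change of variables now gives
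\[
\int W(x,y)^2\rd y\le\frac{16}{R_d}\,m^{-d/2}\prod_i\sqrt{s_i}=\frac{16}{\kappa_d\,m^{d/2}\psi_m(x)}.
\]
The claim follows from the Cauchy--Schwarz inequality in the inner integral of \eqref{eq:four}. \qed

\subsection{Proof of Corollary~\ref{cor:mise}}

Here $c$ and $C$ are positive constants depending only on $d$. Let $r$ be the maximum in the statement. We may assume that $r$ is smaller than any prescribed constant. Since $\log x_i$ is square integrable, $\BB(K)\le C\sqrt r$. So Theorem~\ref{thm:finite} applies to every $m\ge1$ with $m\sqrt r\le c$. For such $m$ we have $\psi_m\ge c$, and Jensen's inequality gives $\iint K^2\ge c\,m^{d/2}$.

Now sum the integrated variances at $f_1,\dots,f_{d+1}$. As $\sum_if_i=(d+1)!$ and $\int(T_Kf_i)^2\le2\int f_i^2+2r\le C$, we get
\[
(d+1)nr\ge(d+1)!\iint K^2-C\ge c\,m^{d/2}-C.
\]
This excludes $r=0$. Taking $m=c/\sqrt r$ gives $nr\ge c\,r^{-d/4}$, which is the claim. \qed

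\subsection{Proof of Lemma~\ref{lem:bernstein}}

For $y\in\Int(\Sd)$, the function $B_m(\cdot,y)$ is the Dirichlet density with parameters $\alpha_i=my_i+\theta_i$. Here $\theta_i=\lceil my_i\rceil-my_i$ for $i\le d$, and $\theta_{d+1}=d-\sum_{i\le d}\theta_i$. In particular, $\theta_i\in[0,d]$ and $\sum_i\theta_i=d$. With $\digamma:=\Gamma'/\Gamma$, the mean of $\log x_i$ under this density is $\digamma(\alpha_i)-\digamma(m+d)$. Hence
\[
m\int B_m(x,y)\KL(y,x)\rd x=\sum_{i=1}^{d+1}my_i\{\log(my_i)-\digamma(\alpha_i)\}+m\{\digamma(m+d)-\log m\}.
\]
Recall that $0\le\log s-\digamma(s)\le1/s$, and that $s\{\log s-\digamma(s)\}\to1/2$ as $s\to\infty$. So the $i$th summand lies in $[-d,1]$ and, for fixed $y$, equals $1/2-\theta_i+\oo(1)$. The last term tends to $d-1/2$. The whole expression is therefore bounded and tends to $(d+1)/2-d+d-1/2=d/2$. Integrating against $\rd\mu(y)$ and using Lemma~\ref{lem:identity} proves the first claim.

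Next, $\gamma_mB_m(x,\cdot)$ is the restriction to $\Sd$ of the density of $Y:=(\xi+V)/m$, where $\xi\sim\mathrm{Multinomial}(m-1,x)$ and $V$ is independent and uniform on $(0,1]^d$. We have
\[
\EE[Y_i-x_i]=m^{-1}(\tfrac12-x_i),\qquad \EE[(Y-x)(Y-x)^\top]=m^{-1}\Sigma_x+\OO(m^{-2}).
\]
The event $Y\notin\Sd$ requires $\xi_{d+1}<d-1$, which has exponentially small probability when $x_{d+1}\ge\delta$. This proves \eqref{eq:moments}. The same representation shows that, on all of $\Sd$,
\begin{equation}\label{eq:global.moments}
T_{B_m}1\le\gamma_m^{-1},\qquad\int B_m(x,y)|y-x|^2\rd y=\OO(m^{-1}),
\end{equation}
which will be used below. \qed

\subsection{Proof of Theorem~\ref{thm:profile}}

Let $e_m(x):=2m\int K_m(x,y)\KL(y,x)\rd y$. By Lemma~\ref{lem:identity} and \eqref{eq:weak},
\begin{equation}\label{eq:budget}
\limsup_m\int e_m\rd\mu\le d.
\end{equation}
Fix an interior point $x$ with $T_{K_m}1(x)\to1$, and let $y$ depend on $u$ as in \eqref{eq:rescale}. The functions $c_m(u):=2m\KL(y,x)$ are convex and converge locally uniformly to $|u|^2$. So each of their sublevel sets eventually lies in a fixed ball. In view of \eqref{eq:rho}, Lemma~\ref{lem:epa} applies with $k_m=K_m^x$, $g_m(u)=f(y)/f(x)$ and any finite $\varrho>\rho(x)$. It gives
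\[
\liminf_me_m(x)\ge d\,\{\kappa_d/\rho(x)\}^{2/d}.
\]
Fatou's lemma and \eqref{eq:budget} yield the first inequality in \eqref{eq:profile}. Jensen's inequality yields the second.

Suppose that the second inequality is an equality. Strict concavity of the logarithm forces $\rho=\kappa_d$ almost everywhere. Then $\int(d-e_m)_+\rd\mu\to0$ by bounded convergence, and \eqref{eq:budget} gives $e_m\to d$ in $L^1(\mu)$. So every subsequence has a further subsequence along which $e_m\to d$ almost everywhere. Along it, the last part of Lemma~\ref{lem:epa} shows that, for almost every $x$,
\[
\|K_m^x-E\|_1\to0,\qquad\int_{|u|^2>d+4}K_m^x(u)c_m(u)\rd u\to0.
\]
Pinsker's inequality gives $m|y-x|^2\le c_m(u)$. Since $E$ has identity covariance, it follows that $m\int K_m(x,y)(y-x)(y-x)^\top\rd y\to\Sigma_x$.

Both limits in the statement therefore hold in $\mu$-measure. The two sequences are bounded in norm by $1+T_{K_m}1$ and by $e_m$, respectively. These bounds converge in $L^1(\mu)$, the first one by Scheff\'e's lemma. Hence both limits hold in $L^1(\mu)$. \qed

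\subsection{Proof of Theorem~\ref{thm:attain}}

We add to $B_m$ a function that is a divergence in $x$ and is orthogonal to cubic polynomials in $y$. Let $\eta'>0$ be small, and take $\Psi$ and $H$ from Lemma~\ref{lem:psi} with accuracy $\eta'$. Suppose that $\Psi$ vanishes on $[r^2,\infty)$. Let $\zeta:\R\to[0,1]$ be smooth, with $\zeta=0$ on $(-\infty,1]$ and $\zeta=1$ on $[2,\infty)$. For $\Lambda>\max(1,r^2)$, put
\[
\chi(x):=\prod_{i=1}^{d+1}\zeta(mx_i/\Lambda),\qquad\alpha(x):=\chi(x)(\det\Sigma_x)^{-1/2},\qquad q(x,y):=m\sum_{i=1}^{d+1}\frac{(y_i-x_i)^2}{x_i}.
\]
Let $\LL:=\mathrm{div}(\Sigma_x\nabla\,\cdot\,)$ act on the variable $x$, and define
\[
D_m(x,y):=m^{d/2-1}\LL\{\alpha\,\Psi(q)\},\qquad K_m:=B_m+D_m.
\]
Note that $D_m(x,\cdot)=0$ if $mx_{\min}\le\Lambda$.

\medskip\noindent\emph{Step 1: exact constraints.}
The function $\alpha\Psi(q)$ is smooth and has compact support in $\Int(\Sd)$ as a function of $x$. Hence $\int D_m(x,y)\rd x=0$. If $\alpha(x)\ne0$, then the ellipsoid $\{y:q\le r^2\}$ lies in $\Sd$, because $|y_i-x_i|\le r\sqrt{x_i/m}<x_i$ on it. By Lemma~\ref{lem:psi}, $\int_{\Sd}\alpha\Psi(q)g(y)\rd y=0$ for every $x$ and every polynomial $g$ of degree at most three. Applying $\LL$ gives $\int D_m(x,y)g(y)\rd y=0$.

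\medskip\noindent\emph{Step 2: the leading term.}
Let $mx_{\min}\ge\Lambda$ and $q\le r^2$, and put $\varepsilon:=(mx_{\min})^{-1/2}\le\Lambda^{-1/2}$. The implied constants in this step depend only on $d$, $\Psi$ and $\zeta$. For functions written in terms of $x_1,\dots,x_{d+1}$, we have
\[
\LL g=\sum_{i,l=1}^{d+1}(x_i\ind_{\{i=l\}}-x_ix_l)\partial_i\partial_lg+\sum_{i=1}^{d+1}\{1-(d+1)x_i\}\partial_ig,
\]
\[
\langle g,h\rangle:=\nabla g^\top\Sigma_x\nabla h=\sum_{i=1}^{d+1}x_i\,\partial_ig\,\partial_ih-\sum_{i=1}^{d+1}x_i\partial_ig\sum_{l=1}^{d+1}x_l\partial_lh.
\]
Let $s_i:=y_i/x_i-1=\OO(\varepsilon)$. Then $\sum_ix_is_i=0$ and $q=m\sum_ix_is_i^2$. Also $\partial_iq=-ms_i(2+s_i)$ and $\partial_i^2q=2m(1+s_i)^2/x_i$, and the mixed derivatives vanish. It follows that
\begin{align*}
m^{-1}\LL q&=2\sum_i(1-x_i)(1+s_i)^2+\OO(\varepsilon)=2d+\OO(\varepsilon),\\
m^{-1}\langle q,q\rangle&=m\sum_ix_is_i^2(2+s_i)^2-q^2/m=4q+\OO(\varepsilon).
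\end{align*}
The quantities $x_i\partial_i\alpha$ and $x_ix_l\partial_i\partial_l\alpha$ are $\OO((\det\Sigma_x)^{-1/2})$. Hence
\[
m^{-1}\LL\alpha=\OO(\varepsilon^2)(\det\Sigma_x)^{-1/2},\qquad m^{-1}\langle\alpha,\alpha\rangle=\OO(\varepsilon^2)(\det\Sigma_x)^{-1}.
\]
Insert these estimates in
\[
\LL\{\alpha\Psi(q)\}=\alpha\{\Psi''(q)\langle q,q\rangle+\Psi'(q)\LL q\}+2\Psi'(q)\langle\alpha,q\rangle+\Psi(q)\LL\alpha,
\]
and bound $\langle\alpha,q\rangle$ by the Cauchy--Schwarz inequality. In the variable $u$ of \eqref{eq:rescale} we have $q=|u|^2$, so
\[
D_m^x(u)=\chi(x)H(u)+\OO(\varepsilon)\ind_{\{|u|\le r\}}.
\]
Together with Lemma~\ref{lem:llt}, this gives
\begin{equation}\label{eq:leading}
\|K_m^x-\phi-\chi(x)H\|_\infty=\OO(\Lambda^{-1/2})\qquad\text{whenever }mx_{\min}\ge\Lambda.
\end{equation}

\medskip\noindent\emph{Step 3: conclusion.}
On $\{|u|\le r\}$, the function $\phi+\chi(x)H\ge\min(\phi,\phi+H)$ is bounded below by a positive constant. Outside this ball, $K_m^x=B_m^x\ge0$. So we can choose $\Lambda$ so large that every $K_m$ is non-negative, hence proper, and
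\begin{equation}\label{eq:mixture}
\|K_m^x-(1-\chi(x))\phi-\chi(x)E\|_\infty\le2\eta',\qquad\|B_m^x-\phi\|_\infty\le\eta'\qquad(mx_{\min}\ge\Lambda).
\end{equation}
The first half of (i) is Step~1. The function $D_m(x,\cdot)$ has bounded $L^1$ norm and is supported within distance $rm^{-1/2}$ of $x$. Subtracting from $g$ its second-order Taylor polynomial at $x$ proves the second half.

By (i), the kernels $K_m$ satisfy \eqref{eq:global.moments}. By \eqref{eq:mixture}, their rescaled versions are uniformly bounded on $\{mx_{\min}\ge\Lambda\}$. Since $f$ is uniformly continuous, \eqref{eq:rho} gives $\rho_m(x)=(4\pi)^{d/2}\|K_m^x\|_2^2+\oo(1)$ uniformly on this set. The same holds for $B_m$. Now use \eqref{eq:mixture} and the bound $|\int k^2-\int l^2|\le\|k-l\|_\infty(\|k\|_1+\|l\|_1)$. As $\|E\|_2\le\|\phi\|_2=(4\pi)^{-d/4}$, we obtain (ii) and (iii) if $\eta'$ is small enough in terms of $\eta$ and $d$. \qed

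\subsection{Proof of Corollary~\ref{cor:sharp}}

Use the $m$th kernel from the preceding construction with $\eta=\eta_m$, where $\eta_m\to0$ so slowly that $2\Lambda(\eta_m)\le\Lambda_m$ for large $m$. Then $\|K_m^x-E\|_\infty\le\eta_m$ on $\{mx_{\min}\ge\Lambda_m\}$. The convergence of $\rho_m$ follows from \eqref{eq:rho} and \eqref{eq:global.moments}. These kernels give equality in \eqref{eq:profile}.

By Lemma~\ref{lem:llt} and \eqref{eq:mixture}, $K_m(x,y)=\OO(m^{d/2}\psi_m(x))$ uniformly. So the ratio $\int K_m(x,y)^2\rd y/\{m^{d/2}\psi_m(x)\}$ is bounded, and it tends to $\kappa_d$ at interior points. By Lemma~\ref{lem:bernstein}, $\BB(K_m)=d/(2m')$ with $m'/m\to1$. The left side of the inequality in Theorem~\ref{thm:finite}, with parameter $m'$, therefore tends to $\sqrt{\kappa_d}$. \qed

\section{Proof of the results near the boundary}\label{sec:proofs.boundary}

In this section, $t=t_m$ and $x=(tz_{\JJ},z')$. Let $\tau_m$ be the diagonal matrix with entries $\sqrt{t/m}$ on $\JJ$ and $m^{-1/2}$ elsewhere. Let $C_z$ be the block diagonal matrix with blocks $\mathrm{diag}(z_{\JJ})^{1/2}$ and $\Sigma_{z'}^{1/2}$. It is convenient to use the rescaling
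\begin{equation}\label{eq:rescale.face}
k_m^z(u):=\det(\tau_mC_z)K_m(x,y),\qquad y=x+\tau_mC_zu.
\end{equation}
We have $m(\tau_mC_z)^\top\Sigma_x^{-1}(\tau_mC_z)\to I$ locally uniformly on $\ZZ$. So \eqref{eq:rho} holds with $k_m^z$ in place of $K_m^x$, up to a factor $1+\oo(1)$ in the first term. For the same reason, $\|K_m^x-E\|_\infty\to0$ implies $\|k_m^z-E\|_\infty\to0$.

\subsection{Proof of Theorem~\ref{thm:face}}

Let $U\ge0$ be a convex $C^2$ function on $[0,\infty)^j$ with bounded support. Let $\chi\ge0$ be smooth with compact support in $\Int(\mathcal S_{d-j})$; if $j=d$, take $\chi=1$. Put
\[
G(x_{\JJ}):=tU(x_{\JJ}/t),\qquad\varphi(x):=\chi(x')G(x_{\JJ}),\qquad\Omega:=\operatorname{supp}U\times\operatorname{supp}\chi.
\]
Properness gives $\int T_{K_m}\varphi=\int\varphi$. Since $T_{K_m}\varphi\ge0$, and $\varphi(x)=0$ unless $z\in\Omega$, we get for large $m$
\begin{equation}\label{eq:local.mass}
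\int_\Omega\{T_{K_m}\varphi(x)-\varphi(x)\}\rd z\le0.
\end{equation}
Write $\delta:=y_{\JJ}-x_{\JJ}$ and $\beta:=G(y_{\JJ})-G(x_{\JJ})-\nabla U(z_{\JJ})\cdot\delta$. Then $\beta\ge0$ by convexity, and
\[
\varphi(y)-\varphi(x)=\chi(y')\beta+\chi(x')\nabla U\cdot\delta+\{\chi(y')-\chi(x')\}\nabla U\cdot\delta+G(x_{\JJ})\{\chi(y')-\chi(x')\}.
\]
We integrate against $K_m(x,y)\rd y$ and use \eqref{eq:moments}, uniformly in $z\in\Omega$. The second term gives $(2m)^{-1}\chi\sum_i\partial_iU+\oo(m^{-1})$. The third gives $\oo(m^{-1})$ by the Cauchy--Schwarz inequality, because $\int K_m|y'-x'|^2=\OO(m^{-1})$ and $\int K_m|\delta|^2=\oo(m^{-1})$. The fourth gives $\OO(t/m)$ by a Taylor expansion of $\chi$. Finally, $(T_{K_m}1-1)\varphi=\OO(t/m)$. So \eqref{eq:local.mass} becomes
\begin{equation}\label{eq:local.budget}
\limsup_m\int_\Omega N_m(z)\rd z\le-\int\chi\sum_{i\in\JJ}\partial_iU\rd z,\qquad N_m(z):=2m\int K_m(x,y)\chi(y')\beta\rd y\ge0.
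\end{equation}

Let $M(z_{\JJ})$ be the $j\times j$ matrix with entries $\sqrt{z_iz_l}\,\partial_i\partial_lU(z_{\JJ})$. Fix $z\in\ZZ$ with $\chi(z')>0$ and $\det M>0$, and a finite $\varrho>\rho_{\JJ}(z)$. Put $s:=\{(\kappa_d/\varrho)^2\det M\}^{1/j}$. In the variable $u$ of \eqref{eq:rescale.face}, define
\[
c_m(u):=2m\beta\,\chi(y')/\chi(x')+s|u'|^2,
\]
with $c_m(u):=\infty$ if $y\notin\Sd$. Since $mt\to\infty$, the functions $c_m$ converge locally uniformly to $u_{\JJ}^\top Mu_{\JJ}+s|u'|^2$. Their sublevel sets eventually lie in fixed balls. Indeed, $u'$ is bounded on such a set, so $\chi(y')/\chi(x')\to1$ there, and $2m\beta$ is convex in $u_{\JJ}$ with a positive definite limit. By \eqref{eq:moments}, $\int k_m^z|u'|^2\rd u\to d-j$. Lemma~\ref{lem:epa} therefore gives
\[
\liminf_m\frac{N_m(z)}{\chi(z')}+s(d-j)\ge d\,(s^{d-j}\det M)^{1/d}(\kappa_d/\varrho)^{2/d}=ds.
\]
That is, $\liminf_mN_m(z)\ge js\chi(z')$. Let $\varrho\downarrow\rho_{\JJ}(z)$ and apply Fatou's lemma in \eqref{eq:local.budget}:
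\begin{equation}\label{eq:local}
j\int\chi\,(\det M)^{1/j}\Big(\frac{\kappa_d}{\rho_{\JJ}}\Big)^{2/j}\rd z\le-\int\chi\sum_{i\in\JJ}\partial_iU\rd z.
\end{equation}

For (i), let $w\ge0$ be continuous with compact support in $(0,\infty)$, and take $U(z_1)=\int(s-z_1)_+w(s)s^{-1}\rd s$. Then $M=w$ and $-\int U'=U(0)=\int w$. So \eqref{eq:local} reads $\int\chi w(\kappa_d/\rho_{\JJ})^2\le\int\chi w$. Since $w$ and $\chi$ are arbitrary, $\rho_{\JJ}\ge\kappa_d$ almost everywhere.

For (ii), take $U(z_{\JJ})=\sum_{l\in\JJ}(1-z_l-\|z_{\JJ}\|_1)_+^3$. The $j$ linear forms $z_l+\sum_{i\in\JJ}z_i$ are independent, so $\det M>0$ at the points of $(0,\infty)^j$ near the origin. Then \eqref{eq:local} gives the claim with
\[
a_j:=\bigg\{\frac{j\int(\det M)^{1/j}\rd z_{\JJ}}{-\int\sum_i\partial_iU\rd z_{\JJ}}\bigg\}^{j/2}>0.
\]
An integration by parts shows that $a_1=1$. \qed

\subsection{Proof of Theorem~\ref{thm:corner}}

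\emph{Step 1: a change of covariance that preserves mass.}
Let $\Phi(z):=z_1^2z_2^2/(z_1+z_2)$. Choose smooth functions $\zeta_\ell:\ZZ\to[0,1]$ with compact support, such that $\zeta_\ell=1$ near any given compact set for all large $\ell$. We also require $z_1^az_2^b\partial_1^a\partial_2^b\zeta_\ell$ to be bounded uniformly in $\ell$ for $a+b\le2$. A product of fixed cutoffs in $\ell^{-1}\log z_1$ and $\ell^{-1}\log z_2$ with a cutoff in the remaining variables will do. Define the $2\times2$ matrices
\[
\Theta:=\begin{pmatrix}\partial_2^2&-\partial_1\partial_2\\-\partial_1\partial_2&\partial_1^2\end{pmatrix}(\zeta_\ell\Phi),\qquad A_{il}(z):=\frac{\Theta_{il}(z)}{\sqrt{z_iz_l}}.
\]
Then $\sum_{i,l\le2}\partial_i\partial_l\Theta_{il}=0$. For $a+b\le2$, we have $z_1^az_2^b\partial_1^a\partial_2^b(\zeta_\ell\Phi)=\OO(\Phi)$. Since
\[
\Phi/z_2^2\le z_1,\qquad\Phi/z_1^2\le z_2,\qquad\Phi/(z_1z_2)\le\sqrt{z_1z_2},
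\]
the matrix $A$ is bounded uniformly in $z$ and $\ell$. Moreover, $\partial_2^2\Phi=2z_1^4/(z_1+z_2)^3$, and symmetrically for $\partial_1^2\Phi$. Thus, in the interior of $\{\zeta_\ell=1\}$,
\begin{equation}\label{eq:trace}
\operatorname{tr}A=\frac{2(z_1^3+z_2^3)}{(z_1+z_2)^3}\ge\frac12.
\end{equation}

\medskip\noindent\emph{Step 2: the kernel.}
Fix $\ell$ and a smooth probability density $\omega$ supported in the unit ball. Write $y=(tw_{\JJ},w')$ and $v=\tau_m^{-1}(y-x)$, and set
\[
D_m(x,y):=\frac tm\sum_{i,l\le2}\frac{\partial^2}{\partial y_i\partial y_l}\bigg\{\Theta_{il}(w)\,\frac{\omega(C_w^{-1}v)}{\det(\tau_mC_w)}\bigg\}.
\]
For large $m$, the function in braces has compact support in $\Int(\Sd)\times\Int(\Sd)$, and its integral in $x$ is $\Theta_{il}(w)$. Hence $\int D_m(x,y)\rd x=0$. Two integrations by parts show that $\int D_m(x,y)g(y)\rd y$ vanishes for affine $g$. They also show that it is $\OO_\ell(t/m)=\oo(m^{-1})$ for quadratic $g$, uniformly in $x$.

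On the support of $D_m$, the point $w$ lies in a compact subset of $\ZZ$, the vector $v$ is bounded, and $z-w\to0$ uniformly. For $i\le2$, we have $\partial/\partial y_i=\sqrt{m/t}\,\{\partial/\partial v_i+(mt)^{-1/2}\partial/\partial w_i\}$. It follows that, uniformly in $z$ and $u$,
\[
\det(\tau_mC_z)D_m(x,x+\tau_mC_zu)\to p_z(u):=\sum_{i,l\le2}A_{il}(z)\,\partial_i\partial_l\omega(u).
\]
For large $m$, the left side vanishes when $|u|>2$.

Let $K_m^*$ be the kernels of Corollary~\ref{cor:sharp} with $\Lambda_m=\sqrt{mt}$, and put $K_m:=K_m^*+\epsilon D_m$. We have $E\ge dR_d/4$ on $\{|u|\le2\}$, and $p_z$ is bounded uniformly in $z$ and $\ell$. So, if $\epsilon>0$ is small enough in terms of $d$ only, $K_m$ is non-negative for all large $m$, and hence proper. It satisfies \eqref{eq:moments} and agrees with $B_m$ on affine functions. Also, $\|k_m^z-E-\epsilon p_z\|_\infty\to0$ locally uniformly in $z$.

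\medskip\noindent\emph{Step 3: the variance.}
On the support of $\omega$, we have $\partial_i\partial_lE=-\frac12R_d\ind_{\{i=l\}}$. Hence $\int Ep_z=-\frac12R_d\operatorname{tr}A(z)$. After decreasing $\epsilon$ if necessary, \eqref{eq:trace} gives
\[
\int(E+\epsilon p_z)^2=R_d\{1-\epsilon\operatorname{tr}A(z)\}+\OO(\epsilon^2)\le R_d(1-\epsilon/4)
\]
in the interior of $\{\zeta_\ell=1\}$. The number $\epsilon$ does not depend on $\ell$. We may therefore let $\ell=\ell_m\to\infty$ so slowly that all the conclusions of Step~2 persist, using $B_m$ for the finitely many remaining $m$. By \eqref{eq:rho}, $\rho_{\JJ}\le\kappa_d':=\kappa_d(1-\epsilon/4)$ on $\ZZ$. \qed

\subsection{Proof of Corollary~\ref{cor:layer}}

For $x=(\lambda/m,x')$, locally uniformly in $(\lambda,x')\in\ZZ$,
\[
\frac{m^{(d+j)/2}v_{\JJ}}{m^{d/2}\psi(x)f(x)}\to\prod_{i\in\JJ}\sqrt{4\pi\lambda_i}\,e^{-2\lambda_i}I_0(2\lambda_i).
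\]
The product tends to $1$ as $\min_i\lambda_i\to\infty$. So every $c>\kappa_d$ is achievable, by Theorem~\ref{thm:attain} and Lemma~\ref{lem:bernstein}.

Conversely, let $c$ be achievable. Take compact sets $Q_\ell'$ increasing to $\Int(\mathcal S_{d-j})$, and let $Q_\ell:=[\sqrt\ell,\ell^2]^j\times Q_\ell'$. If $\ell_m\to\infty$ slowly enough, then $\ell_m=\oo(m)$ and $\rho_m(\lambda/m,x')\le c+\oo(1)$ uniformly on $Q_{\ell_m}$. With $t_m:=\ell_m/m$, this gives $\rho_{\JJ}\le c$ on $\ZZ$. Theorem~\ref{thm:face} yields $c\ge a_j\kappa_d$. \qed

\appendix

\section{Technical lemmas}\label{sec:tech}

The first lemma adapts the classical optimality proof for $E$ to costs that are only asymptotically quadratic. It is needed for Theorems~\ref{thm:profile} and~\ref{thm:face}.

\begin{lemma}\label{lem:epa}
Let $Q$ be a positive definite matrix, and let $k_m,g_m,c_m$ be non-negative measurable functions on $\R^d$, where $c_m$ may be infinite. Assume that $\int k_m\to1$, and that $g_m\to1$ and $c_m(u)\to u^\top Qu$ locally uniformly. Assume also that, for each $L$, the sets $\{c_m\le L\}$ eventually lie in a fixed ball. If $\limsup_m(4\pi)^{d/2}\int k_m^2g_m\le\varrho$ for some $\varrho\in(0,\infty)$, then
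\[
\liminf_m\int k_mc_m\ge d\,(\det Q)^{1/d}(\kappa_d/\varrho)^{2/d}.
\]
If moreover $Q=I$, $\varrho=\kappa_d$ and $\int k_mc_m\to d$, then $\|k_m-E\|_1\to0$ and $\int_{|u|^2>d+4}k_mc_m\to0$.
\end{lemma}

\begin{proof}
A linear change of variables reduces the claim to $Q=I$. Let $s:=(\kappa_d/\varrho)^{2/d}$ and $L:=(d+4)s$. The functions $(L-c_m)_+$ converge uniformly to $(L-|u|^2)_+$, whose squared $L^2$ norm is $16s^{2+d/2}/R_d$. On any ball, the upper limit of $\int k_m^2$ is at most $R_d\varrho/\kappa_d=R_ds^{-d/2}$. By the Cauchy--Schwarz inequality,
\[
L\int k_m-\int k_mc_m\le\int k_m(L-|u|^2)_+\rd u+\oo(1)\le4s+\oo(1).
\]
Hence $\liminf_m\int k_mc_m\ge L-4s=ds$.

In the last case, $s=1$ and the left side tends to $4$, so $\int k_mE\to R_d$. Let $F:=\{|u|^2\le d+4\}$. Then $\limsup_m\int_F(k_m-E)^2\le R_d-2R_d+R_d=0$. Thus $k_m\to E$ in $L^1(F)$, which gives $\int_Fk_m\to1$ and $\int_Fk_mc_m\to d$. Both conclusions follow.
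\end{proof}

The second lemma is a standard local limit estimate, in a form that is uniform up to distance of order $1/m$ from the boundary.

\begin{lemma}\label{lem:llt}
There is a constant $C$, depending only on $d$, such that $B_m(x,y)\le Cm^{d/2}\psi_m(x)$ for all $m\ge2$, and
\[
\|B_m^x-\phi\|_\infty\le C(mx_{\min})^{-1/2}\qquad\text{whenever }mx_{\min}\ge1.
\]
\end{lemma}

\begin{proof}
Let $N:=m-1$ and $p(k;\lambda):=e^{-\lambda}\lambda^k/k!$. Then
\[
P_{k,N}(x)=p(N;N)^{-1}\prod_{i=1}^{d+1}p(k_i;Nx_i),\qquad p(N;N)^{-1}=\sqrt{2\pi N}\,\{1+\OO(N^{-1})\}.
\]
The classical local limit theorem for the Poisson law states that, uniformly in $k\in\N_0$ and $\lambda\ge1/2$,
\[
\sqrt\lambda\,p(k;\lambda)=(2\pi)^{-1/2}e^{-(k-\lambda)^2/(2\lambda)}+\OO(\lambda^{-1/2}).
\]
In particular, $p(k;\lambda)=\OO(\min(1,\lambda^{-1/2}))$, which gives the first claim.

For the second, let $\varepsilon:=(mx_{\min})^{-1/2}$ and let $y$ be as in \eqref{eq:rescale}. If $y\in\Int(\Sd)$, the index in \eqref{eq:B} satisfies $k_i=my_i+\OO(1)$ for all $i\le d+1$. So
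\[
\frac{k_i-Nx_i}{\sqrt{Nx_i}}=\{1+\OO(m^{-1})\}\sqrt{\frac m{x_i}}\,(y_i-x_i)+\OO(\varepsilon).
\]
Since $\sum_im(y_i-x_i)^2/x_i=|u|^2$, multiplying the $d+1$ Poisson estimates gives $B_m^x(u)=\phi(u)+\OO(\varepsilon)$. If $y\notin\Int(\Sd)$, then $B_m^x(u)=0$ and $|u|\ge1/\varepsilon$, so the same estimate holds.
\end{proof}

The last lemma supplies the correction used in Theorem~\ref{thm:attain}.

\begin{lemma}\label{lem:psi}
For every $\eta>0$, there is a function $\Psi\in C^\infty([0,\infty))$ with bounded support and the following properties. First, $\int\Psi(|u|^2)g(u)\rd u=0$ for every polynomial $g$ of degree at most three. Second, the function
\[
H(u):=4|u|^2\Psi''(|u|^2)+2d\,\Psi'(|u|^2)
\]
satisfies $\phi+H>0$ and $\|\phi+H-E\|_\infty\le\eta$.
\end{lemma}

\begin{proof}
By a radial test function we mean $h(|u|^2)$, where $h\in C^\infty([0,\infty))$ has bounded support. Choose non-negative radial test functions $\phi_\ell<\phi$ and $E_\ell$ that converge uniformly to $\phi$ and $E$, together with their moments of orders $0$, $2$ and $4$. Choose another one, $\omega\ge0$, with $\int|u|^4\omega=1$. For $a,b,c>0$, let
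\[
H(u):=ab^{-d}E_\ell(u/b)+c\,\ell^{-d-4}\omega(u/\ell)-\phi_\ell(u).
\]
The vector $(\int H,\int|u|^2H,\int|u|^4H)$ is a polynomial in $(a,b,c)$. As $\ell\to\infty$, its coefficients converge to those of
\[
\Big(a-1,\quad d(ab^2-1),\quad d(d+2)\Big\{ab^4\,\frac{d+4}{d+6}-1\Big\}+c\Big).
\]
This limit has a non-degenerate zero at $(1,1,2d(d+2)/(d+6))$. By the implicit function theorem, for large $\ell$ the three moments vanish at parameters that converge to this point. With these parameters and $\ell$ large, $\phi+H>0$ and $\|\phi+H-E\|_\infty\le\eta$.

Write $H(u)=h(|u|^2)$ and define
\[
\Psi'(q):=\frac14\int_0^1s^{d/2-1}h(qs)\rd s=\frac14q^{-d/2}\int_0^qs^{d/2-1}h(s)\rd s.
\]
This function is smooth, and it vanishes for large $q$ because $\int H=0$. Put $\Psi(q):=-\int_q^\infty\Psi'$. Then $4q\Psi''+2d\Psi'=h$, so $H$ is the Laplacian of $\Psi(|u|^2)$. Integrating by parts,
\[
2d\int\Psi(|u|^2)\rd u=\int|u|^2H=0,\qquad4(d+2)\int|u|^2\Psi(|u|^2)\rd u=\int|u|^4H=0.
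\]
Radial symmetry then gives the orthogonality to all polynomials of degree at most three.
\end{proof}

\end{document}
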